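\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Pup}{\mathcal P^{\uparrow}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Primal and Dual Independence Allow Exactly 343\\ Complete Orderings of Polygonal Lorenz Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all complete preorders on polygonal Lorenz curves that satisfy primal and dual mixture independence, assuming neither continuity nor dominance. There are exactly 343. Each consults, in a fixed order and with fixed signs, some of three statistics: the Gini coefficient, the ratio of the lowest income to the mean, and the ratio of the highest income to the mean. Remaining ties may be broken by leximin, leximax, or their reverses. If completeness is dropped but two distinct curves are indifferent, every comparison depends only on the signs of the differences in the three statistics. By contrast, on finitely supported real lotteries the corresponding axioms admit $2^{2^{\aleph_0}}$ complete preorders.
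\end{abstract}

\tableofcontents

\section{Introduction and the main theorem}

This paper asks what two independence axioms, taken by themselves, imply about the evaluation of inequality. Lorenz curves can be mixed vertically, by averaging income shares, or horizontally, by averaging population shares. Aaberge \cite{Aaberge} proposed to characterize the Gini ordering by requiring independence for both mixtures, in analogy with expected utility and Yaari's dual theory \cite{Yaari}. Wei \cite{WeiM} found counterexamples to the one-sided representation theorems on which that argument relied. Wei \cite{Wei} then proved the characterization for complete, nontrivial preorders on continuous Lorenz curves that respect weak dominance and have a closed graph in the uniform topology.

Near the end of that proof three candidates remain: the area under the curve and its two endpoint slopes \cite[Section~4.1]{Wei}. Continuity discards the slopes. Yet the initial slope is the income of the poorest relative to the mean, so one of the discarded candidates is a relative form of maximin. Continuity is also used at the start of the proof, where it removes all lexical priorities by supplying real-valued representatives. It is natural to ask which positions have been excluded in this way. \emph{Which orderings of distributions with finitely many income levels satisfy the two independence axioms?}

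The Lorenz curves of such distributions are the polygonal ones. They include the curve of every finite population and are closed under both mixtures. With primal independence alone there are infinitely many orderings, since any weighted area will do. With both axioms the list turns out to be finite. The three candidates of \cite{Wei}, together with leximin and leximax, generate all of it. The theorem of \cite{Wei} then follows by approximation.

Two other lines of work are close. The first studies independence without continuity. For a single mixture operation, Hausner \cite{Hausner} and Hausner and Wendel \cite{HW} obtained lexicographic representations, whose components are unrestricted. We use their passage to ordered vector spaces, and show how the second mixture determines the components. The second line is the theory of social welfare orderings. For a fixed population, Deschamps and Gevers \cite{DG} derived leximin, leximax and the refinements of utilitarianism from anonymity, the strong Pareto principle, separability and cardinal comparability. Our conclusion resembles theirs, with the Gini coefficient in place of total utility, but it uses no monotonicity and also determines how ties can be broken. Orderings that compare an extreme income with the mean were axiomatized on other grounds by Bossert, D'Ambrosio and Kamaga \cite{BDK}.

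The results are stated next. Section~\ref{sec:dehn} examines a construction that yields many exotic orderings of lotteries, and explains why it breaks down for Lorenz curves. Sections~\ref{sec:transport} and~\ref{sec:class} contain the proofs.

\subsection{Domain, axioms, and statements}

Fix a subfield $\F$ of $\mathbb R$. Scalars, mixture weights and coordinates of vertices belong to $\F$ unless they are called real. The choice $\F=\mathbb R$ covers all distributions with finitely many income levels. The choice $\F=\mathbb Q$ covers finite populations with integer incomes.

\begin{definition}[Polygonal curves and their gaps]
A function on $[0,1]$ is \emph{polygonal} if it is continuous and its graph consists of finitely many segments with endpoints in $\F^2$. A \emph{kink} is a point of $(0,1)$ at which its slope changes. Let $\cP$ be the set of convex, nondecreasing polygonal functions with $L(0)=0$ and $L(1)=1$. Let $\Pup$ consist of its strictly increasing members, and put $E(x):=x$. For $L,M\in\Pup$, the dual mixture and the reflection are
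\[
L\oplus_\mu M:=\bigl(\mu L^{-1}+(1-\mu)M^{-1}\bigr)^{-1},
\qquad L^\dagger(x):=1-L^{-1}(1-x).
\]
Both belong to $\Pup$. Let $V$ be the $\F$-vector space of polygonal functions vanishing at $0$ and $1$. The \emph{vertical gap} of a pair $(L,M)$ is $L-M\in V$. For a pair in $\Pup$, the \emph{horizontal gap} is $M^{-1}-L^{-1}\in V$.
\end{definition}

Let $\succsim$ be a binary relation on $\cP$, with strict part $\succ$ and symmetric part $\sim$.

\begin{axiom}[Preorder]\label{ax:pre}
The relation $\succsim$ is reflexive and transitive.
\end{axiom}

\begin{axiom}[Primal independence]\label{ax:primal}
If $L,M,N\in\cP$ and $0<\mu<1$, then $L\succsim M$ is equivalent to $\mu L+(1-\mu)N\succsim\mu M+(1-\mu)N$.
\end{axiom}

\begin{axiom}[Dual independence]\label{ax:dual}
If $L,M,N\in\Pup$ and $0<\mu<1$, then $L\succsim M$ is equivalent to $L\oplus_\mu N\succsim M\oplus_\mu N$.
\end{axiom}

\begin{axiom}[Completeness]\label{ax:complete}
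Any two curves in $\cP$ are comparable.
\end{axiom}

\begin{definition}[The five criteria]
The three \emph{linear criteria} on $V$ are
\[
A(h):=\int_0^1h(x)\,dx,\qquad S_0(h):=h'(0),\qquad S_1(h):=-h'(1).
\]
For $h\ne0$, let $\Lambda_0(h)\in\{-1,1\}$ be the sign of $h$ immediately to the right of $\min\supp h$, and let $\Lambda_1(h)$ be its sign immediately to the left of $\max\supp h$. Put $\Lambda_0(0)=\Lambda_1(0)=0$.
\end{definition}

The slope $L'(x)$ is the income at rank $x$ divided by the mean. Applied to $L-M$, the criteria $A$, $S_0$ and $S_1$ therefore favor, respectively, the smaller Gini coefficient, the larger relative minimum income and the smaller relative maximum income. The criterion $\Lambda_0$ is \emph{leximin}: it favors the larger relative income at the lowest ranks where the distributions differ. The criterion $\Lambda_1$ favors the smaller relative income at the highest such ranks, and we call it \emph{leximax}.

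\begin{definition}[Priority lists]
A \emph{priority list} is a possibly empty sequence $(\varepsilon_1f_1,\dots,\varepsilon_kf_k)$ of distinct criteria $f_i$ with signs $\varepsilon_i\in\{-1,1\}$, in which $\Lambda_j$ may occur only in the last place, and only if $S_j$ occurs earlier. Its ordering has $L\succsim M$ if all entries vanish at $L-M$ or the first nonzero entry is positive.
\end{definition}

The restriction on $\Lambda_j$ merely avoids duplicates. For example, leximin is written $(S_0,\Lambda_0)$.

\begin{theorem}[Classification without continuity or dominance]\label{thm:main}
A relation on $\cP$ satisfies Axioms~\ref{ax:pre}--\ref{ax:complete} if and only if it is the ordering of a priority list. The list is unique, and there are exactly $343$ such relations.
\end{theorem}

A single indifference is enough to give a classification without completeness.

\begin{theorem}[Rigidity from one indifference]\label{thm:tie}
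Let $\succsim$ be a preorder on $\cP$ under which some two distinct curves are indifferent. It satisfies Axioms~\ref{ax:primal} and~\ref{ax:dual} if and only if the truth of $L\succsim M$ depends only on the signs of $A(L-M)$, $S_0(L-M)$ and $S_1(L-M)$.
\end{theorem}

Here signs take values in $\{-1,0,1\}$. Preorders that are both incomplete and antisymmetric, such as Lorenz dominance, are not classified in this paper.

Call a relation \emph{egalitarian} if it satisfies Axioms~\ref{ax:pre}--\ref{ax:complete}, ranks some pair strictly, and respects weak dominance: $L\ge M$ pointwise implies $L\succsim M$.

\begin{corollary}[The egalitarian orderings]\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] There are exactly $99$ egalitarian orderings of $\cP$.
\item[(b)] For $\F=\mathbb R$, those with a real-valued representation are $(A)$, $(S_0)$ and $(S_1)$.
\item[(c)] The Gini ordering $(A)$ is the only one whose graph is closed in the uniform topology. It is also the only one satisfying $L\succsim M\Leftrightarrow L^\dagger\succsim M^\dagger$ on $\Pup$.
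\item[(d)] For $L\ne M$, all $99$ give $L\succsim M$ if and only if $A$, $\Lambda_0$ and $\Lambda_1$ are all positive at $L-M$.
\end{enumerate}
\end{corollary}

The domain matters. Among all strictly increasing Lorenz curves, a proper dual mixture with $x^2$ has initial slope zero, so the ordering by initial slopes violates dual independence there.

\section{A Dehn-type construction and its obstruction}\label{sec:dehn}

Without continuity one expects solutions built from discontinuous additive functions. This section shows that for lotteries the expectation is correct. The construction adapts the idea behind Dehn's theorem on dissections of rectangles \cite{Dehn}. All numbers in this section are real.

\subsection{Exotic orderings of lotteries}

For lotteries, primal independence refers to mixtures of probabilities, and dual independence to mixtures of quantile functions \cite{Yaari}.

\begin{proposition}[Failure of finiteness for lotteries]
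On the finitely supported probability distributions on $[0,1]$, there are $2^{2^{\aleph_0}}$ complete preorders that satisfy both independence axioms and strictly prefer a larger mean.
\end{proposition}

\begin{proof}
Let $\delta:\mathbb R\to\mathbb R$ be a derivation, that is, an additive map with $\delta(uv)=u\delta(v)+v\delta(u)$. If $P$ pays $x_i$ with probability $p_i$, put
\[
m(P):=\sum_ix_ip_i,\qquad \Delta(P):=\sum_ix_i\delta(p_i).
\]
By additivity, these values do not change when an outcome is listed several times with its probability divided. Order lotteries lexicographically by $(m,\Delta)$.

Any two quantile functions are constant on the cells of a common finite partition. Hence $m$ and $\Delta$ are affine under quantile mixtures, and dual independence holds. Mixing $P$ and $Q$ in probability with a third lottery, with weight $\mu$ on each of them, multiplies the difference of their means by $\mu$. The difference in $\Delta$ becomes
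\[
\mu\bigl(\Delta(P)-\Delta(Q)\bigr)+\delta(\mu)\bigl(m(P)-m(Q)\bigr).
\]
The last term vanishes whenever $\Delta$ is consulted, so primal independence holds.

The lottery paying $1$ with probability $p$, and $0$ otherwise, is compared with the sure amount $p$ according to the sign of $\delta(p)$. A derivation can be prescribed arbitrarily on a transcendence basis of $\mathbb R$ over $\mathbb Q$ \cite[Chapter~14]{Kuczma}. Such a basis has $2^{\aleph_0}$ elements and can be chosen inside $(0,1)$. This gives $2^{2^{\aleph_0}}$ orderings, which is also the number of all binary relations on the domain.
\end{proof}

\subsection{Triangles in place of rectangles}

For a Lorenz curve with vertices $(x_i,y_i)$, the analogous expression would be
\[
\sum_i\tfrac12(y_{i-1}+y_i)\,\delta(x_i-x_{i-1}).
\]
It is not invariant under subdivision. It equals $0$ for $E$, but equals $-\delta(p)/2$ once the redundant vertex $(p,p)$ is inserted. The argument by a common partition is therefore lost.

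The underlying difference is geometric. The region between two step functions consists of rectangles, whereas the simplest region between two polygonal Lorenz curves is a triangle. The vertical and horizontal gaps of a triangle are both tent functions, and their peaks are displaced by an amount proportional to its area. By passing repeatedly between the two gaps, we will move a separated family of tents to any other position with the same order and the same contact with the endpoints. This takes finitely many exact steps, so no continuity of the ordering is needed.

Comparisons among three tents then show that, where all linear criteria vanish, only indifference, leximin, leximax and their reverses are possible. The remaining three dimensions are handled by one further use of the horizontal gap, this time for a quadrilateral at the origin.

\section{Proof of the main theorem: linked preorders and the transport of tents}\label{sec:transport}

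\subsection{The two gaps}

\begin{lemma}[Agreement of the five signs]\label{lem:signs}
For $L,M\in\Pup$, each criterion has the same sign at $L-M$ and at $M^{-1}-L^{-1}$.
\end{lemma}

\begin{proof}
The identity $\int_0^1L+\int_0^1L^{-1}=1$ shows that the gaps have the same integral. If $L\ne M$, put $a:=\min\supp(L-M)$. The graphs agree up to $(a,L(a))$ and leave it with distinct positive slopes $s$ and $s'$. The gaps thus begin with slopes $s-s'$ and $1/s'-1/s$, which have the same sign. Moreover, $a=0$ exactly when $L(a)=0$. This settles $\Lambda_0$ and $S_0$. The same argument at $\max\supp(L-M)$ settles $\Lambda_1$ and $S_1$.
\end{proof}

A common primal mixture multiplies the vertical gap by $\mu$, and a common dual mixture multiplies the horizontal gap by $\mu$. Hence every relation determined by the five signs satisfies both independence axioms. The ordering of a priority list is complete. It is also transitive, because the set of gaps whose first nonzero entry is positive is closed under addition. This proves the ``if'' parts of Theorems~\ref{thm:main} and~\ref{thm:tie}.

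For the converses, assume Axioms~\ref{ax:pre}--\ref{ax:dual}. A \emph{vector preorder} is a preorder preserved by translations and by multiplication by positive scalars. Lemma~\ref{lem:vector} in the appendix supplies vector preorders $\succeq$ and $\succeq^*$ on $V$ such that $L\succsim M$ is equivalent to $L-M\succeq0$, and
\begin{equation}\label{eq:link}
L-M\succeq0\iff M^{-1}-L^{-1}\succeq^*0\qquad(L,M\in\Pup).
\end{equation}
Call two vector preorders satisfying \eqref{eq:link} a \emph{linked pair}. We also write $\succ$ and $\sim$ for the parts of $\succeq$, and call a subspace \emph{null} if $h\sim0$ for all its elements.

Linked pairs have two symmetries. \emph{Reversal} replaces both preorders by their converses. To define \emph{reflection}, put $h^\flat(x):=h(1-x)$. The new first preorder declares $h$ nonnegative when $h^\flat\succeq^*0$, and the new second preorder does so when $h^\flat\succeq0$. They are linked, because
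\begin{equation}\label{eq:reflect}
L^\dagger-M^\dagger=(M^{-1}-L^{-1})^\flat,\qquad
(M^\dagger)^{-1}-(L^\dagger)^{-1}=(L-M)^\flat.
\end{equation}

By Lemma~\ref{lem:vector}, every element of $V$ is a positive multiple of a vertical gap, and of a horizontal gap, of curves in $\Pup$. Consider an assertion that certain signs of the criteria at $h$ imply a certain comparison of $h$ with $0$. By Lemma~\ref{lem:signs} and \eqref{eq:link}, it holds for $\succeq$ exactly when it holds for $\succeq^*$. Reflection therefore acts on such assertions simply by exchanging the indices $0$ and $1$.

\subsection{Transport of tents}

Let $0\le a<c<b\le1$ with $[a,b]\ne[0,1]$. The \emph{tent} $\tau[a,c,b]\in V$ is supported on $[a,b]$, is affine on $[a,c]$ and on $[c,b]$, and equals $2/(b-a)$ at its peak $c$. Its integral is $1$, and its \emph{shape} is $\theta:=(c-a)/(b-a)$. It is a \emph{left} tent if $a=0$, a \emph{right} tent if $b=1$, and an \emph{interior} tent otherwise. Note that
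\begin{equation}\label{eq:slope}
S_0(\tau[0,c,b])=\frac2{cb},\qquad S_1(\tau[a,c,1])=\frac2{(1-c)(1-a)}.
\end{equation}
Taking one tent of each kind shows that $(A,S_0,S_1)$ maps $V$ onto $\F^3$.

Write $\tau\lhd\tau'$ if $\max\supp\tau<\min\supp\tau'$. A \emph{frame} is a sequence $\tau_1\lhd\dots\lhd\tau_n$. Two frames are \emph{similar} if they have the same length and corresponding tents are of the same kind.

\begin{lemma}[Inversion of a triangle]\label{lem:triangle}
Let $\tau$ be a tent with support $[a,b]$ and shape $\theta$. Suppose that $B\in\Pup$ is affine on $[a,b]$, that $u>0$, and that $B-u\tau\in\Pup$. Then
\[
(B-u\tau)^{-1}=B^{-1}+u\tau',
\]
where $\tau'$ is the tent with support $[B(a),B(b)]$ and shape
\[
\theta-\frac{2u}{(b-a)(B(b)-B(a))}.
\]
\end{lemma}

\begin{proof}
The difference of the inverses vanishes outside $[B(a),B(b)]$ and has integral $u$. Inside this interval its only kink is at $B(c)-2u/(b-a)$, where $c$ is the peak of $\tau$.
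\end{proof}

\begin{proposition}[Exact transport]\label{prop:transport}
Let $(\succeq,\succeq^*)$ be a linked pair, and let $(\tau_i)$ and $(\tau_i')$ be similar frames. For all scalars $\alpha_1,\dots,\alpha_n$,
\[
\sum_i\alpha_i\tau_i\succeq0\iff\sum_i\alpha_i\tau_i'\succeq0\iff\sum_i\alpha_i\tau_i'\succeq^*0.
\]
\end{proposition}

Applying this also to the coefficients $-\alpha_i$ gives the same statement for strict comparison and for indifference.

\begin{proof}
After deleting terms, assume that every $\alpha_i$ is nonzero. We consider only frames similar to the given ones. Such a frame is specified by its shape vector $\theta\in(0,1)^n$ and its \emph{grid} $X$, which consists of $0$, $1$ and the endpoints of the supports. Write $[X,\theta]$ for the corresponding sum with coefficients $\alpha_i$. All these grids have the same number of cells, and the supports occupy corresponding cells.

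\step{(i) Passing from one gap to the other.}
For two grids $X,Y$, let $B$ map the points of $X$ in order onto those of $Y$ and be affine between them. Call $(X,Y)$ \emph{admissible} if the successive slopes of $B$ increase strictly. Suppose this holds. Let $w_i$ and $d_i$ be the lengths of the $i$th support in $X$ and in $Y$, and define the vector $p(X,Y)$ by
\[
p_i(X,Y):=\frac{2|\alpha_i|}{w_id_i}.
\]
For the frame $(\tau_i)$ with data $(X,\theta)$, and for $t>0$, set
\[
L:=B-t\sum_{\alpha_i<0}|\alpha_i|\tau_i,\qquad
M:=B-t\sum_{\alpha_i>0}\alpha_i\tau_i.
\]
Subtracting a tent creates a convex kink at its peak. It reduces the jump of the slope only at endpoints of its support in $(0,1)$, where $B$ has strictly positive jumps. The initial slope of $B$ is also positive. Hence $L,M\in\Pup$ for all small $t$. One bound on $t$ serves for all $\theta$ in a given compact subset of $(0,1)^n$, since the slopes of the tents are then bounded.

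The vertical gap is $t[X,\theta]$. Lemma~\ref{lem:triangle}, applied on each support, shows that the horizontal gap is $t[Y,\theta-tp(X,Y)]$. By \eqref{eq:link},
\begin{equation}\label{eq:pass}
[X,\theta]\succeq0\iff[Y,\theta-tp(X,Y)]\succeq^*0.
\end{equation}

\step{(ii) Changing the grid.}
Given grids $X$ and $\tilde X$, choose $Y$ with cell lengths in a geometric progression of large ratio. Then $(X,Y)$ and $(\tilde X,Y)$ are both admissible. Put $v:=p(\tilde X,Y)-p(X,Y)$. Two applications of \eqref{eq:pass} give
\begin{equation}\label{eq:grid}
[X,\theta]\succeq0\iff[\tilde X,\theta+tv]\succeq0
\end{equation}
for all small $t>0$, again uniformly for $\theta$ in compact sets.

\step{(iii) Changing the shapes.}
Apply \eqref{eq:grid} at $\theta$ with parameter $t$, and at $\theta+(t-t')v$ with parameter $t'$. The right-hand sides coincide, so for all small $t,t'>0$,
\[
[X,\theta]\succeq0\iff[X,\theta+(t-t')v]\succeq0.
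\]
Fix $i$, and obtain $\tilde X$ from $X$ by slightly moving an endpoint of the $i$th support that lies in $(0,1)$. The supports are disjoint, so among the widths only $w_i$ changes. Thus $v$ is a nonzero multiple of the $i$th coordinate vector. Consequently $\theta_i$ can be changed by any sufficiently small element of $\F$, of either sign, without affecting the truth of $[X,\theta]\succeq0$.

The permitted step is uniform on compact boxes in $(0,1)^n$, so finitely many steps connect any two shape vectors. The truth of $[X,\theta]\succeq0$ is therefore independent of $\theta$. By \eqref{eq:grid}, it is independent of $X$ as well.

\step{(iv) The second preorder.}
Given $(Y,\theta')$, choose $X$ with cell lengths decreasing so quickly that $(X,Y)$ is admissible. For small $t$, apply \eqref{eq:pass} with $\theta=\theta'+tp(X,Y)$. Together with (iii), this proves the last equivalence.
\end{proof}

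\subsection{The common kernel of the linear criteria}

Let $K:=\{h\in V:A(h)=S_0(h)=S_1(h)=0\}$. Its elements vanish near $0$ and $1$. For $0\ne h\in K$, take points $x_0<\dots<x_{N+1}$ running from $\min\supp h$ to $\max\supp h$ and including all kinks. Put $\tau_i:=\tau[x_{i-1},x_i,x_{i+1}]$ and $\alpha_i:=h(x_i)(x_{i+1}-x_{i-1})/2$. Then $h=\sum_i\alpha_i\tau_i$ and $\sum_i\alpha_i=A(h)=0$. For any interior tent $\tau_*$ with $\tau_N\lhd\tau_*$, it follows that
\begin{equation}\label{eq:nodal}
h=\sum_{i=1}^N\alpha_i(\tau_i-\tau_*).
\end{equation}

\begin{lemma}[The ordering of the kernel]\label{lem:kernel}
Let $(\succeq,\succeq^*)$ be a linked pair of complete preorders. After reversal and reflection if necessary, either $K$ is null, or every $h\in K$ with $\Lambda_0(h)=1$ satisfies $h\succ0$.
\end{lemma}

\begin{proof}
All tents in this proof are interior. By Proposition~\ref{prop:transport}, the comparisons of $\tau-\tau'$ and of $\tau-2\tau'+\tau''$ with $0$ do not depend on the frame $\tau\lhd\tau'\lhd\tau''$. If $\tau-\tau'\sim0$, then $K$ is null by \eqref{eq:nodal}.

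Suppose otherwise. Reversal reverses both comparisons. By Proposition~\ref{prop:transport}, reflection reverses only the first. We may therefore assume that
\[
\tau-\tau'\succeq\tau'-\tau''\succ0\qquad\text{whenever }\tau\lhd\tau'\lhd\tau''.
\]
For a frame $\sigma_0\lhd\dots\lhd\sigma_{n+1}$, summing consecutive differences gives $\sigma_0-\sigma_n\succeq n(\sigma_n-\sigma_{n+1})$. This is a statement about three tents, so it can be transported:
\begin{equation}\label{eq:priority}
\tau-\tau'\succeq n(\tau'-\tau'')\qquad(\tau\lhd\tau'\lhd\tau'',\ n\ge1).
\end{equation}

Now let $h\in K$ with $\Lambda_0(h)=1$. Refine the points in \eqref{eq:nodal} so that $\alpha_1,\alpha_2,\alpha_3>0$. Every $\tau_i-\tau_*$ is strictly positive for $\succeq$. For $i\ge4$ we have $\tau_1\lhd\tau_i\lhd\tau_*$, and \eqref{eq:priority} gives $\tau_1-\tau_*\succeq n(\tau_i-\tau_*)$ for all $n$. For large $n$, therefore,
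\[
h\succeq\Bigl(\alpha_1-\frac1n\sum_{i\ge4}|\alpha_i|\Bigr)(\tau_1-\tau_*)\succ0.\qedhere
\]
\end{proof}

\section{Classification and lexicographic representation}\label{sec:class}

\subsection{Selection of the next criterion}

For $\Gamma\subseteq\{A,S_0,S_1\}$, let $V_\Gamma$ be the subspace on which the criteria in $\Gamma$ vanish. It contains $K$ with codimension at most three.

\begin{proposition}[Three alternatives]\label{prop:next}
Let $(\succeq,\succeq^*)$ be a linked pair of complete preorders. For each $\Gamma$, one of the following holds.
\begin{enumerate}
\item[(a)] The space $V_\Gamma$ is null.
\item[(b)] There are a linear criterion $f\notin\Gamma$ and a sign $\varepsilon$ such that $h\succ0$ for every $h\in V_\Gamma$ with $\varepsilon f(h)>0$.
\item[(c)] There are an index $j$ with $S_j\in\Gamma$ and a sign $\varepsilon$ such that $h\succ0$ for every $h\in V_\Gamma$ with $\varepsilon\Lambda_j(h)>0$.
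\end{enumerate}
\end{proposition}

\begin{proof}
The assertion, taken over all $\Gamma$, is invariant under reversal and reflection. We may thus assume the conclusion of Lemma~\ref{lem:kernel}. Fix $\Gamma$ such that $V_\Gamma$ is not null. An \emph{order unit} of $V_\Gamma$ is an element $e\succ0$ of $V_\Gamma$ such that each $h\in V_\Gamma$ satisfies $h\preceq ne$ for some positive integer $n$.

\step{(i) An order unit gives a linear criterion.}
Suppose there is an order unit. Lemma~\ref{lem:unit} gives a nonzero $\F$-linear map $T:V_\Gamma\to\mathbb R$ such that $T(h)>0$ implies $h\succ0$, and hence $h\succeq0$ implies $T(h)\ge0$.

This map vanishes on $K$. That is immediate if $K$ is null. Otherwise, given $h\in K$, choose interior tents $\tau\lhd\tau'$ to the left of its support. Then $\tau-\tau'+rh\succ0$ for every scalar $r$. Thus $T(\tau-\tau')+rT(h)\ge0$ for every $r$, which forces $T(h)=0$. Consequently
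\[
T=\beta A+\beta_0S_0+\beta_1S_1
\]
with real coefficients, where those of the criteria in $\Gamma$ are taken to be zero.

Let $\lambda\lhd\tau\lhd\rho$ be a left, an interior and a right tent, and consider $h=\alpha_0\lambda+\alpha\tau+\alpha_1\rho$. By Proposition~\ref{prop:transport}, as long as $h\in V_\Gamma$, moving the peaks cannot make $T(h)$ take both strict signs.

If $\beta_0\beta_1\ne0$, choose $\beta_0\alpha_0>0>\beta_1\alpha_1$ and $\alpha=-\alpha_0-\alpha_1$. Then $h\in V_\Gamma$. By \eqref{eq:slope}, moving the peak of $\lambda$ toward $0$ makes $T(h)$ positive. Moving the peak of $\rho$ toward $1$ instead makes it negative. This is impossible.

If $\beta\beta_0\ne0$, choose $\alpha_1=0$ and $\beta_0\alpha_0>0$, and then choose $\alpha$ so that $T(h)<0$. Again $h\in V_\Gamma$, and moving the peak of $\lambda$ toward $0$ makes $T(h)$ positive. The case $\beta\beta_1\ne0$ is excluded in the same way. Exactly one coefficient is therefore nonzero, and (b) holds.

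\step{(ii) Without an order unit, the kernel dominates.}
Assume for the rest of the proof that there is no order unit. Then every $h\in V_\Gamma$ satisfies $h\preceq k$ for some $k\in K$. Indeed, suppose that $h\succ k$ for all $k\in K$. Choose $e_1,\dots,e_d\succeq0$ spanning $V_\Gamma$ modulo $K$. Then $h+e_1+\dots+e_d$ is an order unit, a contradiction.

In particular $K$ is not null, so it is ordered by $\Lambda_0$. We claim that for every $e\in V_\Gamma$ there is $\eta>0$ such that
\begin{equation}\label{eq:dominate}
z\in K,\quad\Lambda_0(z)=1,\quad\min\supp z<\eta
\quad\Longrightarrow\quad z+re\succ0\ \text{ for all }r\in\F.
\end{equation}
To see this, take $k\in K$ with $\pm e\preceq k$, and take $\eta$ such that $k$ vanishes on $[0,\eta]$. Then $z+re\succeq z-|r|k\succ0$.

\step{(iii) The initial slope belongs to $\Gamma$.}
Suppose that $S_0\notin\Gamma$. Fix a left tent $\lambda=\tau[0,c,b]$ and an interior tent $\tau_*=\tau[a_*,c_*,b_*]$ with $b<a_*$. Then $e:=\lambda-\tau_*$ lies in $V_\Gamma$. Let $\eta$ be as in \eqref{eq:dominate}, and choose $0<a<\min\{\eta,c\}$.

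By \eqref{eq:slope}, the function
\[
z:=\frac ca\,e-\bigl(\tau[0,a,b]-\tau_*\bigr)
\]
lies in $K$, vanishes on $[0,a]$, and is positive just to the right of $a$. Taking $r=-c/a$ in \eqref{eq:dominate} gives $\tau[0,a,b]-\tau_*\prec0$. Proposition~\ref{prop:transport} now yields
\begin{equation}\label{eq:negative}
\lambda'-\tau'\prec^*0\qquad\text{for every left tent $\lambda'$ and interior tent $\tau'$ with $\lambda'\lhd\tau'$.}
\end{equation}
On the other hand, \eqref{eq:dominate} applied to $\tau[a,c,b]-\tau_*$ with $r=1$ gives
\[
h:=\lambda+\tau[a,c,b]-2\tau_*\succ0.
\]
We will realize a multiple of $h$ as a vertical gap whose horizontal gap contradicts \eqref{eq:negative}.

The function $h$ has convex kinks at $a,b,c_*$ and concave kinks at $c,a_*,b_*$. Let $N$ be the convex polygonal function with $N(0)=0$ and initial slope $h(a)/(c-a)>0$ whose kinks exactly cancel the three concave kinks of $h$. Put
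\[
M:=\frac N{N(1)},\qquad L:=\frac{N+h}{N(1)}.
\]
Both curves belong to $\Pup$. The kinks of $M$ are $c,a_*,b_*$, and those of $L$ are $a,b,c_*$. The choice of the initial slope gives $N(a)+h(a)=N(c)$, that is, $L(a)=M(c)$.

Inside $(0,M(b))$, the two inverses therefore have their only kinks at the same point. So on $[0,M(b)]$ the horizontal gap is a positive multiple of a left tent $\lambda'$. On $[M(a_*),M(b_*)]$ it is a negative multiple of an interior tent $\tau'$, and elsewhere it vanishes. Its integral is $A(h)/N(1)=0$, so it is a positive multiple of $\lambda'-\tau'$. Since $L-M\succ0$, this contradicts \eqref{eq:link} and \eqref{eq:negative}. Hence $S_0\in\Gamma$.

\step{(iv) Leximin on the whole subspace.}
Let $h\in V_\Gamma$ with $\Lambda_0(h)=1$, and put $a:=\min\supp h$. Choose a frame $\tau_1\lhd\tau_2\lhd\tau\lhd\rho$ supported in $(a,1]$, with $\rho$ a right tent. Choose $e=\alpha\tau+\alpha'\rho$ so that $A(e)=A(h)$ and $S_1(e)=S_1(h)$. By (iii), $S_0(h)=0$, so $h-e\in K$ and $e\in V_\Gamma$.

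By \eqref{eq:dominate}, $\tau_1'-\tau_2'+e\succ0$ for interior tents $\tau_1'\lhd\tau_2'$ sufficiently close to $0$. Proposition~\ref{prop:transport} then gives $\tau_1-\tau_2+e\succ0$. The remainder $h-(\tau_1-\tau_2+e)$ lies in $K$ and agrees with $h$ up to a point beyond $a$. It is therefore strictly positive for $\succeq$ as well. Adding the two gives $h\succ0$, so (c) holds.
\end{proof}

\subsection{Existence, uniqueness, and the count}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Start with $\Gamma=\varnothing$ and the empty list, and apply Proposition~\ref{prop:next}. In case (a), stop. In case (c), append $\varepsilon\Lambda_j$ and stop. In case (b), append $\varepsilon f$, add $f$ to $\Gamma$, and repeat. Case (b) occurs at most three times, and the resulting priority list represents $\succsim$.

For uniqueness, suppose that two lists share an initial segment made of the linear criteria in $\Gamma$ and then continue differently. We show that they disagree on $V_\Gamma$. No permitted next entry vanishes identically there. This settles the case in which one list stops, and the case in which both use the same criterion with opposite signs. If the next entries are different linear criteria, their values on $V_\Gamma$ can be prescribed independently.

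Suppose next that the criteria are a linear $f$ and $\Lambda_j$. Take $h\in V_\Gamma$ with $f(h)=1$. Since $S_j\in\Gamma$, this function vanishes near the endpoint $j$. Adding $\pm(\tau-\tau')$, with interior tents $\tau\lhd\tau'$ close to $j$, produces both values of $\Lambda_j$ without changing the linear criteria. Finally, for an interior frame $\tau\lhd\tau'\lhd\tau''$, the criteria $\Lambda_0$ and $\Lambda_1$ are opposite at $\tau-\tau'$ and equal at $\tau-2\tau'+\tau''$. So $\Lambda_0$ differs from both $\Lambda_1$ and $-\Lambda_1$ on $K$.

There are $1+6+24+48=79$ lists of linear criteria. Of these, $1+4+8=13$ omit a given $S_j$, and $66$ contain it. Each of the four possible final entries $\pm\Lambda_0,\pm\Lambda_1$ can thus follow $66$ lists. The total is $79+4\cdot66=343$.
\end{proof}

\subsection{Incomplete preorders with an indifference}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:tie}]
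Assume Axioms~\ref{ax:pre}--\ref{ax:dual}, and let $L_0\sim M_0$ with $L_0\ne M_0$. Recall that Proposition~\ref{prop:transport} does not require completeness.

\step{(i) The kernel is null.}
After exchanging the curves if necessary, choose $0<a<b<1$ such that both are affine on $[a,b]$ and $M_0(b)<L_0(a)$. Take $N\in\Pup$ whose kinks are exactly $a$ and $b$. Mix both curves primally with $N$, giving $N$ a small weight. We obtain $L\sim M$ in $\Pup$, both affine on $[a,b]$ and with kinks at $a$ and $b$, such that $M(b)<L(a)$.

Let $\tau$ be a tent with support $[a,b]$. For small $u>0$, the curves $\tilde L:=L-u\tau$ and $\tilde M:=M-u\tau$ belong to $\Pup$. Their vertical gap is $L-M$, so $\tilde L\sim\tilde M$. Both horizontal gaps are therefore indifferent to $0$ under $\succeq^*$, and so is their difference. By Lemma~\ref{lem:triangle}, that difference is
\[
(\tilde M^{-1}-M^{-1})-(\tilde L^{-1}-L^{-1})=u(\tau'-\tau''),
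\]
where the interior tents $\tau'$ and $\tau''$ have supports $[M(a),M(b)]$ and $[L(a),L(b)]$. Thus $\tau'\lhd\tau''$. Proposition~\ref{prop:transport} and \eqref{eq:nodal} show that $K$ is null.

\step{(ii) Only the signs matter.}
Suppose that each linear criterion has the same sign at $h$ and at $k$. After multiplying $k$ by a positive scalar, assume $A(h)=A(k)$. By \eqref{eq:slope}, the left tents with support $[0,1/4]$ realize every value of $S_0$ in $\F$ greater than $32$. Hence there are a scalar $\alpha_0$ and two such tents with
\[
S_0(h)=\alpha_0S_0(\lambda_h),\qquad S_0(k)=\alpha_0S_0(\lambda_k).
\]
Here $\alpha_0=0$ if $S_0(h)=0$, and otherwise $\alpha_0$ is small and has the sign of $S_0(h)$. Choose $\alpha_1$ and right tents $\rho_h,\rho_k$ with support $[3/4,1]$ in the same way for $S_1$.

Let $\tau$ be a tent with support $[1/3,2/3]$, and put $\alpha:=A(h)-\alpha_0-\alpha_1$. Modulo $K$, the functions $h$ and $k$ equal
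\[
\alpha_0\lambda_h+\alpha\tau+\alpha_1\rho_h\qquad\text{and}\qquad\alpha_0\lambda_k+\alpha\tau+\alpha_1\rho_k.
\]
By (i) and Proposition~\ref{prop:transport}, $h\succeq0$ if and only if $k\succeq0$.
\end{proof}

\subsection{Dominance, continuity, and the Gini ordering}

\begin{proof}[Proof of Corollary~\ref{cor}]
\leavevmode
\step{(a) The count.}
If $h\ge0$ pointwise and $h\ne0$, then $A,\Lambda_0,\Lambda_1$ are positive at $h$, and $S_0,S_1$ are nonnegative. Sums of tents show that each of $S_0,S_1$ can independently be zero or positive. A list therefore respects dominance exactly when all its signs up to and including that of $A$ are positive. If $A$ is absent, all signs must be positive.

Without $A$, there are $5$ such lists of linear criteria, and $3$ ending in each $\Lambda_j$. With $A$, there is $1$ list of linear criteria using neither slope, there are $3$ using only $S_0$ and $3$ using only $S_1$, and there are $2+4+8=14$ using both. Of these $21$ lists, $17$ contain a given $S_j$. The total is $5+6+21+4\cdot17=100$, including the empty list.

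\step{(b) Real-valued representations.}
Suppose a list has at least two entries. Its first entry $\varepsilon_1f_1$ is linear. Choose $h$ with $\varepsilon_1f_1(h)>0$, and $k\succ0$ with $f_1(k)=0$. Let $B\in\Pup$ have a kink at every kink of $h$ and $k$. For small $|u|,|v|$, the curves $B+uh+vk$ belong to $\cP$ and are ordered lexicographically by $(u,v)$. For $\F=\mathbb R$, a real representation would assign disjoint nondegenerate intervals to uncountably many values of $u$, which is impossible. The three egalitarian lists of length one are represented by $\int_0^1L$, $L'(0)$ and $-L'(1)$.

\step{(c) Closedness and reflection.}
The lexicographic square in (b) does not have a closed graph, whatever $\F$ is. The curves with the single interior vertex $(r,r/2)$ are mutually indifferent under $(S_0)$. They converge to $E$ as $r\downarrow0$, but are not indifferent to $E$. The curves with vertex $(1-r,1-2r)$ play the same role for $(S_1)$. Only $(A)$ remains, and its graph is closed.

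By \eqref{eq:reflect} and Lemma~\ref{lem:signs}, reflecting the curves exchanges the indices $0$ and $1$ in a list. A list is determined by its ordering of $\Pup$, so an invariant list can contain only $A$.

\step{(d) Unanimity.}
Put $h:=L-M\ne0$ and suppose that all egalitarian orderings give $L\succsim M$. The lists $(S_j,\Lambda_j)$ give $\Lambda_j(h)=1$, and $(A)$ gives $A(h)\ge0$. The list $(A,-S_0,-\Lambda_0)$ then excludes $A(h)=0$. Conversely, if $A,\Lambda_0,\Lambda_1$ are positive at $h$, all five criteria are nonnegative there, and no entry after $A$ is consulted. The description in (a) gives $L\succsim M$.
\end{proof}

We close by recovering the theorem of \cite{Wei}. Take $\F=\mathbb R$, and let a relation on all continuous Lorenz curves satisfy its hypotheses. Polygonal curves are uniformly dense and the graph is closed, so the restriction to $\cP$ is nontrivial. By Corollary~\ref{cor}(c), it is the Gini ordering.

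Suppose that $\int L\ge\int M$. If $L=E$, dominance gives $L\succsim M$. Otherwise, mixing polygonal interpolants of $L$ with $E$ gives $L_n\to L$ in $\cP$ with $\int L_n>\int L$. Choose $M_n\to M$ in $\cP$ with $\int M_n<\int L_n$. Closedness again gives $L\succsim M$. If $\int L>\int M$, choose $P,Q\in\cP$ with $\int L>\int P>\int Q>\int M$. Then $L\succsim P\succ Q\succsim M$, so the comparison is strict.

\appendix
\section{Auxiliary facts on vector preorders}

Both lemmas are standard in substance; see \cite{Hausner,HW} and, for incomplete preorders, \cite{DMO}. Proofs are included because the scalar field here is any subfield of $\mathbb R$.

\begin{lemma}[Passage to gaps]\label{lem:vector}
For $h\in V$ and all small $t>0$, the function $th$ is the vertical gap of a pair in $\Pup$ and the horizontal gap of a pair in $\Pup$. Under Axioms~\ref{ax:pre}--\ref{ax:dual}, there are vector preorders on $V$ with
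\[
L\succsim M\iff L-M\succeq0\quad\text{on }\cP,\qquad
L\succsim M\iff M^{-1}-L^{-1}\succeq^*0\quad\text{on }\Pup.
\]
They are complete if $\succsim$ is complete.
\end{lemma}

\begin{proof}
Separating the convex and concave kinks gives $h=u-v$ with convex $u,v\in V$. For small $t$, the pair $(E+tu,E+tv)$ lies in $\Pup$ and has vertical gap $th$. The pair $((E-tu)^{-1},(E-tv)^{-1})$ has horizontal gap $th$.

Declare $h\succeq0$ if $th=L-M$ for some $t>0$ and some $L\succsim M$. The choice of representation is immaterial. Indeed, if $th=L-M$ and $t'h=L'-M'$, put $\mu:=t'/(t+t')$. Then
\[
\mu L+(1-\mu)M'=\mu M+(1-\mu)L'.
\]
Comparing this curve with $\mu M+(1-\mu)M'$, and using primal independence twice, gives $L\succsim M\Leftrightarrow L'\succsim M'$.

The set $\{h:h\succeq0\}$ contains $0$ and is closed under positive scaling. It is also closed under addition. Represent two of its elements with a common $t$, by $L\succsim M$ and $L'\succsim M'$. Then
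\[
\tfrac12(L+L')\succsim\tfrac12(M+L')\succsim\tfrac12(M+M').
\]
Defining $h\succeq k$ by $h-k\succeq0$ gives the first vector preorder. The same argument for the inverse curves, using dual independence, gives the second. Completeness passes to both because every element of $V$ is a positive multiple of a gap of each kind.
\end{proof}

\begin{lemma}[The functional of an order unit]\label{lem:unit}
Let an $\F$-vector space $W$ carry a complete vector preorder with an order unit $e$. There is an $\F$-linear map $T:W\to\mathbb R$ with $T(e)=1$ such that $T(h)>0$ implies $h\succ0$.
\end{lemma}

\begin{proof}
Put $T(h):=\sup\{r\in\F:re\preceq h\}$. This is finite, by the order-unit property applied to $h$ and $-h$, and $T(e)=1$. By completeness, $T(h)$ is the unique real number such that $re\preceq h\preceq r'e$ for all $r,r'\in\F$ with $r<T(h)<r'$. Adding and scaling these inequalities proves linearity, since $\F$ is dense in $\mathbb R$. If $T(h)>0$, choose $0<r<T(h)$ to obtain $h\succeq re\succ0$.
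\end{proof}

\begin{thebibliography}{99}
\bibitem{Aaberge} R. Aaberge, Axiomatic characterization of the Gini coefficient and Lorenz curve orderings, \emph{Journal of Economic Theory} 101 (2001), 115--132.
\bibitem{BDK} W. Bossert, C. D'Ambrosio and K. Kamaga, Extreme values, means, and inequality measurement, \emph{Review of Income and Wealth} 67 (2021).
\bibitem{Dehn} M. Dehn, \"Uber Zerlegung von Rechtecken in Rechtecke, \emph{Mathematische Annalen} 57 (1903), 314--332.
\bibitem{DG} R. Deschamps and L. Gevers, Leximin and utilitarian rules: a joint characterization, \emph{Journal of Economic Theory} 17 (1978), 143--163.
\bibitem{DMO} J. Dubra, F. Maccheroni and E. A. Ok, Expected utility theory without the completeness axiom, \emph{Journal of Economic Theory} 115 (2004), 118--133.
\bibitem{Hausner} M. Hausner, Multidimensional utilities, in R. M. Thrall, C. H. Coombs and R. L. Davis (eds.), \emph{Decision Processes}, Wiley, 1954, 167--180.
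\bibitem{HW} M. Hausner and J. G. Wendel, Ordered vector spaces, \emph{Proceedings of the American Mathematical Society} 3 (1952), 977--982.
\bibitem{Kuczma} M. Kuczma, \emph{An Introduction to the Theory of Functional Equations and Inequalities}, 2nd ed., Birkh\"auser, 2009.
\bibitem{WeiM} S. Wei, Measure of Morality: A Mathematical Theory of Egalitarian Ethics, arXiv:2503.00039.
\bibitem{Wei} S. Wei, A Proof for Generalized Egalitarianism, arXiv:2610.40312 (2026).
\bibitem{Yaari} M. E. Yaari, The dual theory of choice under risk, \emph{Econometrica} 55 (1987), 95--115.
\end{thebibliography}
\end{document}
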